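# Steering the Outcome of Annealing from a Small Fraction of Spins: Self-Sustained Clusters in $p$-spin Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Call a cluster of spins self-sustained if it keeps the memory of its configuration whatever the other spins do. We ask whether such clusters are what arrests local search in the Ising $p$-spin glass. For every $p\ge3$ and every positive temperature, we prove that simulated annealing, run for any time independent of the size $N$, produces with high probability no self-sustained cluster that leaves out a positive fraction of the spins. This follows from a controllability theorem. By clamping any $\delta N$ spins a bounded number of times, a controller that knows the couplings and observes the system can carry the other spins from the outcome of one run to the state into which an independent run relaxes, to arbitrary accuracy per spin. Equilibrium configurations can behave in the opposite way. For large $p$ and $\beta\ge(2+\varepsilon)\sqrt{\log p/p}$, which is the predicted dynamical threshold to leading order, every set containing all but a small fraction of the spins of a typical Gibbs sample is self-sustained for an exponentially long time.

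---

Mean-field theory describes the slow dynamics of a glass through overlaps and free-energy landscapes. It does not say whether some particular group of spins holds the system in place. Yeung and Saad [1] and Rocchi, Saad and Yeung [2] proposed a candidate: *self-sustained clusters* (SSC), sets whose members receive a stronger field from inside the set than from outside. Reference [2] counts these sets in the 3-spin model by the replica method. It argues that they cause computational hardness because local algorithms cannot leave configurations containing them, and suggests destabilizing them as a route to better algorithms. Simulations on sparse graphs show that SSC membership does correlate with slow spins [3].

The inequality defining an SSC concerns a single instant, whereas the proposed mechanism is dynamical: the cluster should hold itself together while its surroundings change. Here we take that property as the definition and ask where it occurs.

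The physics literature suggests an answer. After a quench, spherical $p$-spin models are predicted to age among marginal states [4]. Weak asymmetric couplings on all spins appear to interrupt this aging while leaving deeper states intact [5]. In other mean-field models, numerical work indicates that an aging system may remember its past forever [6,7]. Paths between configurations have also been studied by optimal control theory [8].

The closest rigorous results are those of Huang and Sellke [9]. They show that low-degree algorithms do not find gapped local optima of the Sherrington–Kirkpatrick model, and that spherical Langevin dynamics does not find wells in bounded time. Gapped optima trap low-temperature dynamics [10], but excluding them does not exclude wide, thermally fluctuating traps. On the equilibrium side, El Alaoui [11] proved shattering for large $p$, down to the leading order of the dynamical threshold.

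We prove a global statement about the states that annealing reaches: any positive fraction of the spins suffices to steer the system from one of them to another. Such states therefore contain no SSC. We also show that, for large $p$, the equilibrium states of the glass phase do contain them.

***Model:*** Fix $p\ge3$ and let
$$H(\sigma)=\sum_{|I|=p}J_I\,\sigma^I,\qquad \sigma^I=\prod_{i\in I}\sigma_i,\qquad \sigma\in\{\pm1\}^N,$$
where the $J_I$ are independent centered Gaussians of variance $\gamma=p!/(2N^{p-1})$. The energy is $-H$ and the Gibbs measure is $\mu_\beta\propto e^{\beta H}$. We identify functions on the cube with their multilinear extensions, so the local fields are $h=\nabla H$.

In Glauber dynamics each spin is redrawn at rate one, with mean
$$\varphi_i(\sigma)=\tanh\beta h_i(\sigma).$$
Write $P_t$ for its transition kernel. Let $d$ be the Hamming distance and $W$ the associated Wasserstein distance, that is, the least expected value of $d$ over couplings. The versions $d_C$ and $W_C$ count only the sites in $C$.

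Given a set $C$, let its spins follow Glauber dynamics while a *strategy* sets the spins outside $C$. The strategy may use the couplings, the past and its own randomness, but not future updates. Its computing power is unrestricted.

**Definition.** A set $C$ with $|C|\le(1-\delta)N$ is a *$(\delta,q,T)$-SSC* of the configuration $s$ if, under every strategy started from $s$, with probability at least $1/2$,
$$\sum_{i\in C}s_i\sigma_i(t)\ge qN\qquad\text{for all }t\le T .$$

We consider two types of algorithm. Their parameters do not depend on $N$.

* **(A) Annealing.** Start from a uniform configuration and run Glauber dynamics for a time $t_w$, with any fixed, bounded, piecewise continuous schedule of inverse temperatures. This includes a quench.
* **(B) Lipschitz functions of a random seed.** Output $s_i=\operatorname{sgn}(A_i(J,\omega)-U_i)$, where $\omega$ is a standard Gaussian vector of dimension $O(N)$ and $U$ is uniform in $[-1,1]^N$. The map $A(J,\cdot)$ takes values in $[-1,1]^N$ and is $O(1)$-Lipschitz with probability $1-o(1)$ over $J$. This includes boundedly many Lipschitz steps of gradient descent or message passing from a random start.

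***Analysis:*** A controller holding $\delta N$ spins has to act in $N$ directions. The room to do so comes from the field that *pairs* of outside spins exert on the cluster, the out-out field of [2]. That field depends on order $N^2$ pair correlations. By tuning them we can shift the mean fields by any sufficiently small vector, and so make the cluster respond as if it were in a nearby configuration. This is where $p\ge3$ is used.

Such weak control cannot overcome a finite thermodynamic force. But the free energy is bounded, so relaxation soon reaches laws on which the force is small, the locally stationary laws of [12]. We show that the controller can follow any chain of well-concentrated, locally stationary laws. To join two runs by such a chain we interpolate their randomness, an idea also used in [9].

Complete proofs are in the Supplemental Information. No replica ansatz or dynamical mean-field equation is used.

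***Results:*** All limits are taken as $N\to\infty$.

**Theorem 1 (steering).** *Fix $p\ge3$ and $\beta,\delta,\varepsilon>0$. There is $t_*<\infty$, and for each algorithm of type (A) or (B) there is $T<\infty$, with the following property. Let $s,s'$ be the outputs of two independent runs with the same couplings. There is a time $t=t(J)\le t_*$ such that, with probability $1-o(1)$, for every $C$ with $|C|\le(1-\delta)N$, some strategy started from $s$ achieves*
$$W_C\big(\operatorname{law}\sigma(T'),\,P_t(s',\cdot)\big)\le\varepsilon N\tag{1}$$
*at a time $T'\le T$. The law is conditional on $J,s,s'$. The strategy first lets the whole system relax, and then clamps the outside spins during a bounded number of intervals of equal length.*

The set $C$ may be chosen after seeing $J,s,s'$. The relaxation time $t_*$ does not depend on the algorithm, and in particular not on the annealing time. The steered system thus inherits whatever memory of $s'$ the free dynamics keeps over that fixed time. In an old glass this memory is expected to be substantial, although we neither prove nor use this. Without control, two independent annealing runs stay orthogonal at all bounded times (Section F).

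**Theorem 2 (no SSC after annealing).** *Fix $p\ge3$, $\beta,\delta,q>0$ and an algorithm of type (A). There is $T<\infty$ such that, with probability $1-o(1)$, the output has no $(\delta,q,T)$-SSC. The same holds for type (B) if $p$ is even and $A$ is odd in $\omega$.*

Theorem 2 covers all sets of size at most $(1-\delta)N$, including those that satisfy the static inequality of [2]. The next result shows that the definition can be met.

**Theorem 3 (SSC in equilibrium).** *For $\varepsilon\in(0,1]$ and $p\ge p_0(\varepsilon)$ there are $\delta,c>0$ such that the following holds for each $\beta\ge(2+\varepsilon)\sqrt{\log p/p}$. With probability $1-o(1)$ over $J$ and $s\sim\mu_\beta$, for every $C$ with $|C|\ge(1-\delta)N$ and every strategy started from $s$,*
$$\mathbb P\big(d(\sigma(t),s)\le N/p\ \text{ for all }t\le e^{cN}\big)\ge1-e^{-cN}.$$
*In particular, every set of size $\lceil(1-\delta)N\rceil$ is a $(\delta/2,1/2,e^{cN})$-SSC of $s$.*

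In our normalization the predicted dynamical transition is at $\beta_d=(2+o_p(1))\sqrt{\log p/p}$; see [11]. Shattering gives a bottleneck for reversible dynamics. Theorem 3 also allows an adversary that injects energy throughout the exponentially long time.

***Summary:*** For large $p$, self-sustained clusters are present in the equilibrium glass, and in that sense they accompany hardness, as proposed in [2]. They are not, however, what stops annealing on bounded time scales. For every $p\ge3$ annealing fails to reach them, and the states it does reach can be rewritten from any positive fraction of the spins.

Two questions remain open here. We have not proved that equilibrium SSC exist for $p=3$. Nor have we shown that the steering strategy can be computed efficiently.

# Supplemental Information

Section A collects general estimates. Sections B and C construct the control, and Sections D and E use it to prove Theorem 1. Theorems 2 and 3 are proved in Sections F and G.

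## A. Gradient estimate and concentration

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\nu g$ for the mean of $g$ under $\nu$. Call $J$ *regular* if
$$\|\nabla^rH(z)\|\le KN^{1-r/2}\qquad(z\in[-1,1]^N,\ r=0,1,2,3).\tag{2}$$
For a suitable $K=K(p)$ this has probability at least $1-e^{-N}$, by the usual net bound on the norm of a Gaussian tensor. For regular $J$,
$$\|\varphi(\sigma)-\varphi(\sigma')\|_1\le2\beta K\sqrt{N\,d(\sigma,\sigma')}.\tag{3}$$

A scalar function is called 1-Lipschitz if it is so for $d$. Its extension then satisfies $|\partial_ig|\le1/2$ on the solid cube. A function is *equicontinuous* if it has a bound, and a modulus of continuity with respect to $d/N$, that do not depend on $N$.

We use two notions of concentration, on cubes of dimension at most $N$.

* A law $\nu$ is *Poincaré* if $\operatorname{Var}_\nu g\le O(1)\,\nu|\nabla g|^2$ for all $g$. Then 1-Lipschitz functions have variance $O(N)$, and the mean distance to a set of measure at least $1/2$ is $O(\sqrt N)$.
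* A law $\rho$ is *concentrated* if $\rho(|g-\rho g|>\eta N)\le e^{-c(\eta)N}/c(\eta)$ for all 1-Lipschitz $g$ and all $\eta>0$. The function $c>0$ will depend only on $p,\beta,\delta$.

Apply these bounds to the distance from the sets where a function is above, or below, its median. It follows that an equicontinuous function deviates from its mean by a fixed amount with probability $o(1)$ in the first case, and with exponentially small probability in the second.

The first lemma is a discrete Bakry–Émery estimate [13]. An integrated estimate of this kind is used at high temperature in [14].

**Lemma S1.** *Let $H$ be any function on a cube with $\beta\|\nabla^2H\|\le\kappa$, and put $\Lambda=-1+\kappa+\kappa^2+2\kappa^2e^{4\kappa}$. Then*
$$|\nabla P_tg|^2\le e^{2\Lambda t}P_t|\nabla g|^2 .$$
*The same holds for a time-dependent $\beta$ obeying the same bound.*

*Proof.* Write $g_i=\partial_ig$ and $g_{ij}=\partial_i\partial_jg$. The generator is $Lg=\sum_j(\varphi_j-\sigma_j)g_j$, and the flip rates are $r_j=(1-\sigma_j\varphi_j)/2$. The discrete product rule gives
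$$\partial_iLg=Lg_i-g_i+\sum_j(\partial_i\varphi_j)(g_j-2\sigma_ig_{ij}).$$
Hence
$$L|\nabla g|^2-2\langle\nabla g,\nabla Lg\rangle=2|\nabla g|^2+\sum_{i,j}\Big(4r_jg_{ij}^2-2g_i(\partial_i\varphi_j)g_j+4\sigma_ig_i(\partial_i\varphi_j)g_{ij}\Big).\tag{4}$$
The first and last terms in the bracket add up to at least $-g_i^2(\partial_i\varphi_j)^2/r_j$.

Let $M=\beta\nabla^2H(\sigma)$. Then $\partial_i\varphi_j$ equals $M_{ij}$ times the average of $\operatorname{sech}^2$ between $\beta h_j$ and $\beta h_j-2\sigma_iM_{ij}$. Since $\operatorname{sech}^2\beta h_j\le4r_j$,
$$|\partial_i\varphi_j-M_{ij}\operatorname{sech}^2\beta h_j|\le M_{ij}^2,\qquad(\partial_i\varphi_j)^2\le4e^{4\kappa}r_jM_{ij}^2.$$
The symmetric matrix $(M_{ij}^2)$ has row sums at most $\kappa^2$. Thus $\|(\partial_i\varphi_j)\|\le\kappa+\kappa^2$, and (4) is at least $-2\Lambda|\nabla g|^2$. Now differentiate $P_u|\nabla P_{t-u}g|^2$ in $u$ and apply Gronwall's inequality. ∎

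The lemma has two consequences. First,
$$\operatorname{Var}_{P_t(s,\cdot)}g=\int_0^tP_u\Big[4\sum_jr_j(\partial_jP_{t-u}g)^2\Big](s)\,du\le4\Big(\int_0^te^{2\Lambda u}du\Big)P_t|\nabla g|^2(s).$$
By the law of total variance, for regular $J$ a Poincaré law stays Poincaré for bounded times. This applies to point masses and to the uniform law. Second, the gradient at an interior point is an average of gradients at vertices. Kantorovich duality therefore gives
$$W(\nu P_t,\nu'P_t)\le e^{\Lambda t}\sqrt{N\,W(\nu,\nu')}.\tag{5}$$

For a law $\nu$, let $\varphi^\nu_i$ be the conditional mean of spin $i$ given the other spins. We measure the failure of stationarity by
$$\Delta(\nu)=N^{-1}\nu|\varphi^\nu-\varphi|^2 .$$
The next lemma follows the Stein method of [15].

**Lemma S2.** *If $\kappa\le1/10$ in Lemma S1, the Gibbs measure $\pi$ is concentrated, and $W(\nu,\pi)\le N\sqrt{\Delta(\nu)}$ for every $\nu$.*

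*Proof.* Here $\Lambda\le-1/2$. For 1-Lipschitz $g$,
$$\nu g-\pi g=-\int_0^\infty\nu LP_tg\,dt=\int_0^\infty\nu\langle\varphi^\nu-\varphi,\nabla P_tg\rangle\,dt\le N\sqrt{\Delta(\nu)}.$$
For $\nu\propto e^{ug}\pi$ we have $\varphi_i^\nu=\tanh(\beta h_i+ug_i)$, so $\Delta(\nu)\le u^2/4$. Integrating the last display in $u$ gives $\log\pi e^{u(g-\pi g)}\le u^2N/4$. ∎

Over a short time, a random field acts like its average.

**Lemma S3.** *Let $\rho$ be concentrated, and let $x\mapsto\psi(x)\in[-1,1]^C$ be $\beta K$-Lipschitz in the Euclidean norms. For each $\eta>0$, if $\tau$ is small enough and $N$ is large, then for all 1-Lipschitz $g$ and all $\sigma\in\{\pm1\}^C$,*
$$\big|\rho\big[g((1-\tau)\sigma+\tau\psi)\big]-g((1-\tau)\sigma+\tau\rho\psi)\big|\le\eta\tau N.$$

*Proof.* Interpolate with $\psi_u=\rho\psi+u(\psi-\rho\psi)$. Given $x\sim\rho$, let $Y$ have independent spins with means $(1-\tau)\sigma+\tau\psi_u(x)$. The derivative in $u$ is $\tau N\,\mathbb EF$, where
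$$F=N^{-1}\langle\nabla g(Y),\psi(x)-\rho\psi\rangle\in[-1,1].$$
For fixed $Y$, this is a centered equicontinuous function of $x$. If $x$ and $Y$ were independent, the event $|F|>\eta/2$ would thus have probability at most $e^{-cN}$, with $c$ independent of $\tau$.

Each $Y_i$ differs from $\sigma_i$ with probability at most $\tau$. The mutual information of $x$ and $Y$ is therefore at most $N\mathsf h(\tau)$, where $\mathsf h$ is the binary entropy. The entropy inequality gives
$$\mathbb P(|F|>\eta/2)\le\frac{N\mathsf h(\tau)+\log2}{cN}\le\frac\eta2 .\qquad∎$$

## B. Fields produced by a block of spins

Fix a block $B$ with $|B|\le N/2$, let $R$ be its complement, and fix $\sigma\in\{\pm1\}^R$. As a function of the block configuration $x$, the field on $R$ is
$$h_R(\sigma,x)=\sum_{S\subset B,\ |S|\le p-1}x^Sa_S.$$
The $a_S\in\mathbb R^R$ are independent centered Gaussian vectors. Counting the couplings shared by two coordinates gives, for $|S|=r$,
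$$\operatorname{Cov}a_S=\gamma_r\,\mathrm{Id}+\gamma_{r+1}\sigma\sigma^{\mathsf T},\qquad\gamma_r=\gamma\binom{|R|-2}{p-r-1}.\tag{6}$$
Here $\gamma_p=0$, and $\gamma_r\asymp N^{-r}$ for $r<p$, with constants depending only on $p$. For $m\in[-1,1]^B$ and a standard Gaussian $\xi$, define
$$v(m)=\sum_S\gamma_{|S|}\big(1-(m^S)^2\big),\qquad\Psi_m(y)=\mathbb E\tanh\beta\big(y+\sqrt{v(m)}\,\xi\big).$$

Call an event *negligible* if its probability is eventually below $e^{-LN}$ for every $L$, uniformly in the deterministic choices made. A union of $e^{O(N)}$ negligible events is negligible. The next lemma combines Gaussian projection limits [16] with this kind of uniformity, in the spirit of [17].

**Lemma S4.** *Fix a subspace $V\ni\sigma$ of dimension at most two, with orthogonal projection $\Pi$, and a family $\mathcal S$ of subsets of $B$. Let $\rho$ be a law on $\{\pm1\}^B$ that depends only on $(\Pi a_S)_{S\in\mathcal S}$ and $(J_I)_{I\subset B}$. Let $m$ be its mean, and put*
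$$b=\sum_{S\in\mathcal S}(\rho x^S-m^S)\,\Pi a_S.$$
*For each $\eta>0$, it is negligible that $J$ is regular, $\rho$ is concentrated, and*
$$\sum_{i\in R}\big|\rho\varphi_i(\sigma,\cdot)-\Psi_m(h_i(\sigma,m)+b_i)\big|>\eta N.$$

*Proof.* By (6), the vector $(1-\Pi)a_S$ is isotropic on $V^\perp$ and independent of $\Pi a_S$. Condition on the variables that determine $\rho$, and suppose that $\rho$ is concentrated. For independent samples $x,x'$, both $\langle x,x'\rangle/N$ and $\langle x,m\rangle/N$ equal $|m|^2/N+o(1)$ in probability. Fix $\eta'>0$.

*The mean field.* We have
$$\sum_{|S|=r}(\rho x^S-m^S)^2\le\mathbb E\langle x,x'\rangle^r-2\mathbb E\langle x,m\rangle^r+|m|^{2r}=o(N^r).$$
Thus $\rho h_R-h_R(\sigma,m)-b$ is conditionally a centered Gaussian vector whose covariance has norm $o(1)$. It is negligible that its length exceeds $\eta'\sqrt N$.

*The fluctuations.* Let $\hat a_S$ be $(1-\Pi)a_S$ plus a fresh Gaussian vector of covariance $\gamma_{|S|}\Pi$. Put
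$$\Gamma(x)=\sum_S(x^S-\rho x^S)\,\hat a_S .$$
The coordinates $\Gamma_i$ are conditionally independent and identically distributed Gaussian processes. Their covariance $\bar{\mathcal K}$ is obtained by centering, in both variables, the kernel
$$\mathcal K(x,x')=\sum_S\gamma_{|S|}x^Sx'^S=\sum_{r<p}\frac{\gamma_r}{r!}\langle x,x'\rangle^r+O(1/N).$$
This expansion holds on the solid cube. Hence $\bar{\mathcal K}(x,x')=o(1)$ and $\bar{\mathcal K}(x,x)=v(m)+o(1)$ in probability. Expanding the square then shows that, for every real $u$,
$$\mathbb E\big|\rho e^{\mathrm iu\Gamma_i}-e^{-u^2v(m)/2}\big|^2\to0.$$
So the law of $\Gamma_i$ under $\rho$ is within $\eta'$ of $N(0,v(m))$, in bounded-Lipschitz distance, with probability $1-o(1)$. By independence, it is negligible that this fails for more than $\eta'N$ sites.

*The remainder.* We have
$$h_R-\rho h_R-\Gamma=\Pi(h_R-\rho h_R)-\Pi\Gamma.$$
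The first term on the right has $\rho$-mean square $o(N)$, by (2), concentration and $\dim V\le2$. The quantity $\rho|\Pi\Gamma|^2$ is a Gaussian quadratic form with trace $O(1)$ and largest eigenvalue at most $(\rho^{\otimes2}\bar{\mathcal K}^2)^{1/2}=o(1)$. It is negligible that it exceeds $\eta'N$.

Since $\tanh$ is bounded and Lipschitz, taking $\eta'$ small proves the lemma. ∎

## C. Imitating a nearby configuration

From now on blocks have size $\lfloor\delta N/k\rfloor$, where $k$ is a large constant. Call $z\in\{\pm1\}^R$ *good for $B$* if
$$\|\nabla_B^2H(z,x)\|\le k^{-1/3},\qquad|h_B(z,x)|^2\le25K^2N/k\qquad\text{for all }x\in[-1,1]^B.\tag{7}$$
A full configuration is good for $B$ if its restriction to $R$ is. Let $\pi_z$ be the Gibbs law of the block given $z$. If $z$ is good and $\beta k^{-1/3}\le1/10$, then Lemma S2 applies to $\pi_z$.

**Lemma S5.** *For large $k$, with probability $1-o(1)$, every configuration is good for at least three quarters of any $k$ disjoint blocks.*

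*Proof.* Fix a configuration $\sigma$, blocks $B_1,\dots,B_k$, and unit vectors $y_\alpha,y'_\alpha$ supported on $B_\alpha$. The variable $\sum_\alpha\langle y_\alpha,\nabla^2H(\sigma)y'_\alpha\rangle$ is a centered Gaussian of variance $O(k/N)$. With the vectors restricted to $1/4$-nets there are at most $2^N(k+1)^N9^{2N}$ choices. A union bound gives, for all configurations and all blocks,
$$\sum_\alpha\|\nabla^2_{B_\alpha}H(\sigma)\|=O(\sqrt{k\log k}).$$
Also $\sum_\alpha|h_{B_\alpha}(\sigma)|^2\le K^2N$ by (2). So at least three quarters of the blocks have both Hessian norm $O(\sqrt{\log k/k})$ and $|h_{B_\alpha}|^2\le8K^2N/k$.

By (2), changing the spins of one block changes the Hessian by at most $2K/\sqrt k$ and the field by at most $2K\sqrt{N/k}$. This gives (7). ∎

**Proposition S6.** *There are $k$ and $\theta>0$, depending only on $p,\beta,\delta$, such that Lemma S5 applies and the following holds for each $\eta>0$ with probability $1-o(1)$. For every block $B$, every good $z$ and every $\sigma\in\{\pm1\}^R$ with $d(\sigma,z)\le\theta N$, there is a concentrated law $\rho$ on the block with*
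$$\|\rho\varphi_R(\sigma,\cdot)-\pi_z\varphi_R(z,\cdot)\|_1\le\eta N.$$

*Proof.* We compare the shift $b$ caused by thermal correlations in the block with the shifts that can be designed.

*Step 1: the thermal shift is $O(k^{-5/3}\sqrt N)$.* Form the vectors $a_S$ at $z$. For $|S|<p$, the coefficient of $x^S$ in $H(z,x)$ is $\langle z,a_S\rangle/(p-|S|)$. So Lemma S4 applies to $\pi_z$, with $V=\operatorname{span}(z)$ and $\mathcal S$ consisting of all $S$. A union bound over $B$ and $z$ gives, for all good $z$,
$$\sum_{i\in R}\big|\pi_z\varphi_i(z,\cdot)-\Psi_m(h_i(z,m)+b_i)\big|\le\eta N/3.\tag{8}$$
Here $m$ is the mean of $\pi_z$, and $|b|=|\pi_zG-G(m)|/\sqrt{|R|}$, where
$$G(x)=\langle z,h_R(z,x)\rangle=pH(z,x)-\partial_uH(z,ux)\big|_{u=1}.$$

The matrix $u^2\nabla_B^2H(z,ux)$ is a polynomial in $u$ of degree at most $p$, with norm at most $k^{-1/3}$ on $[-1,1]$. Markov's inequality for derivatives of polynomials gives $\|\nabla^2G\|\le2p^2k^{-1/3}$. Next,
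$$\pi_zG-G(m)=\int_0^1\pi_z\big\langle x-m,\ \nabla G(m+u(x-m))-\nabla G(m)\big\rangle\,du.$$
The $j$th coordinate of the second factor does not depend on $x_j$. We may therefore replace $x$ in the first factor by $\varphi_B(z,x)$. Since $m=\pi_z\varphi_B$, (7) gives $|\varphi_B-m|\le2\beta k^{-1/3}\sqrt{|B|}$. Hence $|\pi_zG-G(m)|\le8\beta p^2k^{-2/3}|B|$, and
$$|b|\le12\beta p^2k^{-5/3}\sqrt N.\tag{9}$$

By (7), at least half of the sites $j\in B$ have $\pi_zh_j^2\le100K^2/\delta$. Thus, for some $c_0>0$ independent of $k$,
$$|m_j|\le1-c_0\quad\text{for at least half of the }j\in B.\tag{10}$$

*Step 2: every shift up to $c_1k^{-3/2}\sqrt N$ can be designed.* Fix deterministic $B$, $\sigma$, a vector $m$ obeying (10), and a target $y\in\mathbb R^R$. Now form the $a_S$ at $\sigma$, and put $V=\operatorname{span}(\sigma,y)$. Among the sites in (10), choose disjoint sets $B',B''$ of size $\ell=\lfloor|B|/4\rfloor$. Let $\mathcal S$ consist of the pairs $\{j,l\}$ with $j\in B'$ and $l\in B''$.

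For $e$ in the unit ball of $V$, define $\rho_e$ in two stages. First draw the spins of $B\setminus B''$ independently, with means $m_j$, and set
$$Y_l=\frac N{\sqrt\ell}\sum_{j\in B'}\langle e,a_{\{j,l\}}\rangle(x_j-m_j),\qquad l\in B''.$$
Then draw the spins $l\in B''$ independently, with means
$$m_l+\frac{c_0}2\big(\tanh Y_l-\mathbb E\tanh Y_l\big),$$
where $\mathbb E$ averages over the first stage. The law $\rho_e$ has mean $m$. Its shift $b(e)\in V$, as defined in Lemma S4, is continuous in $e$ and satisfies
$$\langle e,b(e)\rangle=\frac{c_0\sqrt\ell}{2N}\sum_{l\in B''}\mathbb E[Y_l\tanh Y_l].\tag{11}$$

For each $l$, with probability at least $1-e^{-c\ell}$, we have $\sum_{j\in B'}\langle e,a_{\{j,l\}}\rangle^2\ge\gamma_2\ell/2$ for all unit $e\in V$. These events are independent, so it is negligible that more than half of them fail. When the event holds and $|e|=1$,
$$\mathbb EY_l^2\ge c_0\gamma_2N^2/2,\qquad\mathbb EY_l^4\le(3+4/c_0)(\mathbb EY_l^2)^2.$$
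Since $p\ge3$, the number $\gamma_2N^2$ is bounded below. The Paley–Zygmund inequality then bounds $\mathbb E[Y_l\tanh Y_l]$ below by a positive constant. The other terms of (11) are nonnegative, so
$$\langle e,b(e)\rangle>c_1k^{-3/2}\sqrt N\qquad(|e|=1),$$
with $c_1>0$ independent of $k$.

If $|y|\le c_1k^{-3/2}\sqrt N$, the vector field $b(e)-y$ points outward on the unit sphere of $V$. By Brouwer's theorem, $b(e)=y$ for some $e$. Choose this $e$ as a measurable function of $(\Pi a_S)_{S\in\mathcal S}$.

We check that $\rho_e$ is concentrated when $J$ is regular. The matrix $(\langle e,a_{\{j,l\}}\rangle)$ is a submatrix of $\nabla^3H(\sigma,0)[e,\cdot,\cdot]$. So $Y$ is a $K\sqrt{N/\ell}$-Lipschitz function of the first stage. For 1-Lipschitz $g$, the conditional mean of $g/N$ is therefore equicontinuous in the first stage. Both stages are product measures, and the claim follows.

Lemma S4 now gives, for regular $J$ outside a negligible event,
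$$\sum_{i\in R}\big|\rho_e\varphi_i(\sigma,\cdot)-\Psi_m(h_i(\sigma,m)+y_i)\big|\le\eta N/3.\tag{12}$$
Take a union bound over $B$, over $\sigma$, over $m$ in a grid of small fixed mesh, and over $y$ in a net of mesh a small multiple of $\sqrt N$. There are $e^{O(N)}$ choices. Rounding $m$ toward zero preserves (10), $h_R$ is $K$-Lipschitz, and $v$ is $O(1)$-Lipschitz in the supremum norm. Hence for *all* admissible $m$ and $y$, some concentrated law satisfies (12) with $2\eta N/3$ on the right.

*Step 3: matching.* Take $m$ and $b$ from Step 1, and put $y=h_R(z,m)+b-h_R(\sigma,m)$. By (2) and (9),
$$|y|\le\big(12\beta p^2k^{-5/3}+2K\sqrt\theta\big)\sqrt N\le c_1k^{-3/2}\sqrt N,$$
if we choose $k$ large and then $\theta$ small. With this $y$ the arguments of $\Psi_m$ in (8) and (12) coincide, which proves the proposition. ∎

## D. Steering along nearly stationary laws

A *round* is a time interval during which the outside spins are clamped, at values chosen at its start.

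**Proposition S7.** *Given $p,\beta,\delta,\varepsilon$, there are a round length and $\zeta\in(0,\varepsilon)$ such that the following holds for $J$ in an event of probability $1-o(1)$. Let $n$ be fixed, and let $\nu_0,\dots,\nu_n$ be Poincaré laws on $\{\pm1\}^N$ with*
$$\Delta(\nu_\alpha)\le\zeta^2,\qquad W(\nu_\alpha,\nu_{\alpha+1})\le\zeta N.$$
*Then for large $N$ and every $C$ with $|C|\le(1-\delta)N$, some strategy of $n$ rounds takes the initial law $\nu_0$ to a law within $W_C$-distance $\varepsilon N$ of $\nu_n$.*

*Proof.* Take $k$ and $\theta\le\varepsilon/2$ from Proposition S6, and put $\eta=\theta/22$. Assume that $J$ is regular and satisfies Lemma S5 and Proposition S6. A round has length $-\log(1-\tau)$, so each free spin is updated in it with probability $\tau$. We will choose $\tau$ small, and then $\zeta$ much smaller.

For a 1-Lipschitz function $g$ of the spins in $C$, put
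$$g^\tau(\sigma)=g\big((1-\tau)\sigma+\tau\varphi(\sigma)\big).$$
This is the mean of $g$ after one round of the dynamics in which $\varphi$ is frozen at its initial value.

Couple the frozen dynamics to the true one, using the same clocks. In time $u$ at most $uN$ spins change on average, so by (3) disagreements are created at mean rate $O(\sqrt u)N$. Hence, for a round started at $\sigma$,
$$\mathbb Eg(\text{end of round})\le g^\tau(\sigma)+O(\tau^{3/2})N.\tag{13}$$
Next couple the frozen dynamics to the one that redraws spins with means $\varphi^\nu$, which preserves $\nu$. When $\Delta(\nu)\le\zeta^2$, the same argument gives
$$\nu g^\tau\le\nu g+O(\tau\zeta+\tau^{3/2})N.\tag{14}$$
The constants in (13) and (14) depend only on $\beta K$.

Let $\mathcal A_n$ be any set with $\nu_n(\mathcal A_n)\ge1/2$. Working backwards, we construct sets $\mathcal A_\alpha$ with $\nu_\alpha(\mathcal A_\alpha)\ge1/2$ and the following property.

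> If $d_C(\sigma,\mathcal A_\alpha)\le\theta N$, then one round can bring the system within $d_C$-distance $\theta N$ of $\mathcal A_{\alpha+1}$, with probability $1-O(1/N)$.

*Construction of $\mathcal A_\alpha$.* Put $g=d_C(\cdot,\mathcal A_{\alpha+1})$ and $\nu=\nu_\alpha$. Since $\nu_{\alpha+1}$ is Poincaré,
$$\nu g\le\zeta N+O(\sqrt N).$$
Choose $k$ disjoint blocks outside $C$. By Lemma S5, one of them, $B$, satisfies $\nu(\text{good for }B)\ge3/4$. For good $z\in\{\pm1\}^R$ set
$$F(z)=g\big((1-\tau)z+\tau\,\pi_z\varphi_R(z,\cdot)\big)\ge0.$$
By Lemma S3, $F(z)\le\pi_zg^\tau(z,\cdot)+\eta\tau N$.

The conditional law $\nu(\cdot|z)$ of the block has single-site conditional means $\varphi^\nu_B$. So the average over $z$ of $\Delta(\nu(\cdot|z))$ is at most $\zeta^2$, and Lemma S2 gives
$$\nu\big[\mathbf 1_{\rm good}\,W(\nu(\cdot|z),\pi_z)\big]\le\zeta N.$$
Since $g$ depends only on $C$, (3) gives $|g^\tau(z,x)-g^\tau(z,x')|\le\tau\beta K\sqrt{Nd(x,x')}$. Using $g^\tau\ge0$ and (14), we obtain
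$$\nu[\mathbf 1_{\rm good}F]\le\nu g^\tau+\eta\tau N+\beta K\tau\sqrt\zeta\,N\le2\eta\tau N,$$
by the choice of $\tau$ and $\zeta$. Let $\mathcal A_\alpha$ consist of the good configurations with $F\le8\eta\tau N$. Markov's inequality gives $\nu(\mathcal A_\alpha)\ge1/2$.

*The round.* Suppose the current configuration is within $d_C$-distance $\theta N$ of a point of $\mathcal A_\alpha$, whose restriction to $R$ is $z$. Set the outside spins not in $B$ equal to those of $z$. The resulting $\sigma\in\{\pm1\}^R$ has $d(\sigma,z)\le\theta N$. Let $\rho$ be the law given by Proposition S6. By Lemma S3 and $|\partial_ig|\le1/2$,
$$\begin{aligned}\rho g^\tau(\sigma,\cdot)&\le g\big((1-\tau)\sigma+\tau\rho\varphi_R(\sigma,\cdot)\big)+\eta\tau N\\&\le F(z)+(1-\tau)\theta N+2\eta\tau N\\&\le(1-\tau)\theta N+10\eta\tau N.\end{aligned}$$
Some block configuration $x$ does at least as well as this average. Clamp the block at $x$. By (13), the mean of $g$ after the round is at most
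$$(1-\tau)\theta N+11\eta\tau N=(1-\tau/2)\theta N.$$
Its variance is $O(N)$, by Lemma S1 on $\{\pm1\}^C$. Chebyshev's inequality gives the stated property.

*Conclusion.* A sample of $\nu_0$ is within $\theta N$ of $\mathcal A_0$ with probability $1-o(1)$. After $n$ rounds it is therefore within $d_C$-distance $\theta N$ of $\mathcal A_n$ with probability $1-o(1)$.

Given any 1-Lipschitz function $f$ of the spins in $C$, let $\mathcal A_n$ be the set where $f$ is at most its $\nu_n$-median. The resulting strategy has $\mathbb Ef\le\nu_nf+\varepsilon N$. There are finitely many deterministic strategies of this form, and the 1-Lipschitz functions modulo constants form a compact convex set. By the minimax theorem, one mixture of strategies achieves this bound for all $f$ at once. Kantorovich duality finishes the proof. ∎

## E. Joining two runs: proof of Theorem 1

Condition on $J$ in the event of Proposition S7, applied with $\varepsilon/2$. For type (B), assume also that $A(J,\cdot)$ is Lipschitz. Let $\lambda$ be the law of the output.

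*A chain of laws.* For any $\iota>0$ we construct random laws $\lambda_0=\delta_s,\ \lambda_1,\dots,\lambda_n=\delta_{s'}$, with $n$ independent of $N$, such that
$$W(\lambda_\alpha,\lambda_{\alpha+1})\le\iota N\quad\text{for all }\alpha,\text{ with probability }1-o(1).\tag{15}$$
Each has the form $\lambda_\alpha=Q_\alpha(X_\alpha,\cdot)$ for a nonrandom kernel $Q_\alpha$, with these properties:

1. The law of $X_\alpha$, and each $Q_\alpha(x,\cdot)$, is Poincaré.
2. $W(Q_\alpha(x,\cdot),Q_\alpha(x',\cdot))\le O(1)\sqrt{Nd(x,x')}$.
3. $\mathbb E\lambda_\alpha=\lambda$.

For type (A), let $X(u)$ and $X'(u)$ be the two annealing trajectories, and let $Q^u$ be the transition kernel from time $u$ to time $t_w$. The chain has three parts.

* Take $Q^u(X(u),\cdot)$, with $u$ decreasing from $t_w$ to $0$ in small steps.
* Keeping the kernel $Q^0$, replace the coordinates of $X(0)$ by those of $X'(0)$, a small fraction at a time. Each intermediate configuration is uniform.
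* Take $Q^u(X'(u),\cdot)$, with $u$ increasing back to $t_w$.

Properties 1 and 2 follow from Section A, and property 3 from the Markov property. In a time step $w$, at most $2wN$ spins are updated with probability $1-o(1)$. So (5) gives (15) when the steps are small enough.

For type (B), let every $Q_\alpha$ be the identity. Let $X_\alpha$ be the outputs obtained by rotating $\omega$ to $\omega'$ through small angles, and then replacing $U$ by $U'$ a small fraction of coordinates at a time. Each $X_\alpha$ has law $\lambda$, and (15) follows from the Lipschitz bound. The law $\lambda$ is Poincaré: use the Poincaré inequality for product measures given $\omega$, and then the Gaussian one for $\omega\mapsto g(A(J,\omega))$.

*A common time of small dissipation.* Let $\mathrm{KL}$ denote relative entropy. Along the dynamics, $-\frac d{du}\mathrm{KL}(\nu P_u\|\mu_\beta)$ is the sum over sites of the mean symmetrized relative entropy between the single-site conditional laws of $\nu P_u$ and $\mu_\beta$. Put $w=\zeta/4$. Pinsker's inequality gives
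$$\mathcal D_t(\nu):=\mathrm{KL}(\nu P_t\|\mu_\beta)-\mathrm{KL}(\nu P_{t+w}\|\mu_\beta)\ge N\int_t^{t+w}\Delta(\nu P_u)\,du.\tag{16}$$
By (2), $\mathrm{KL}(\delta_s\|\mu_\beta)\le(\log2+2\beta K)N$. Let
$$t_*=2(\log2+2\beta K)/\zeta^2.$$
By telescoping, some multiple $t\le t_*$ of $w$, depending on $J$ but not on the runs, satisfies $\mathbb E\mathcal D_t(\delta_s)\le\zeta^2wN/2$.

By reversibility, $\mathcal D_t(\nu)$ is the relative entropy of $(\nu P_t)(x)P_w(x,y)$ with respect to $(\nu P_{t+w})(y)P_w(y,x)$. It is therefore convex in $\nu$, and property 3 gives
$$\mathbb E\mathcal D_t(\lambda_\alpha)\le\zeta^2wN/2\qquad\text{for every }\alpha.$$

If two laws are at distance $uN\le N/2$, their entropies differ by at most $N\mathsf h(u)$, by Fano's inequality applied to each coordinate. Their mean energies differ by at most $2KN\sqrt u$. So, by property 2 and (5), $\mathcal D_t(\lambda_\alpha)/N$ is an equicontinuous function of $X_\alpha$. By property 1 it concentrates. With probability $1-o(1)$ we thus have $\mathcal D_t(\lambda_\alpha)\le\zeta^2wN$ for all $\alpha$.

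By (16) there are times $t_\alpha\in[t,t+w]$ for which the Poincaré laws $\nu_\alpha=\lambda_\alpha P_{t_\alpha}$ satisfy $\Delta(\nu_\alpha)\le\zeta^2$. By (5) and (15), for small $\iota$,
$$W(\nu_\alpha,\nu_{\alpha+1})\le2wN+e^{|\Lambda|t_*}\sqrt\iota\,N\le\zeta N.$$

None of this depends on $C$. Starting from $s$, let the whole system relax for time $t_0$, so that its law is $\nu_0$, and apply Proposition S7. Since $W(\nu_n,P_t(s',\cdot))\le wN$, we obtain (1). The total time is at most $t_*+w$ plus $n$ rounds. ∎

## F. Orthogonality of runs: proof of Theorem 2

Consider annealing followed by relaxation at $\beta$, and let $m(u)=\mathbb E[\sigma(u)\mid J]$. We claim that
$$\mathbb E|m(u)|^2=O(1)\quad\text{on bounded time intervals.}\tag{17}$$

Flipping spin $i$ together with all couplings that contain it shows that $\mathbb Em_i(u)=0$. The Gaussian Poincaré inequality then gives $\mathbb Em_i^2\le\gamma\,\mathbb E|\nabla_Jm_i|^2$.

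Let $\dot J$ be a unit vector of couplings, with associated fields $\dot h$. Differentiating the likelihood of the trajectory shows that the derivative of $m_i(u)$ along $\dot J$ is $\mathbb E[\sigma_i(u)M_u\mid J]$. Here $M$ is the martingale that jumps by $\beta(u')(\sigma_j-\varphi_j)\dot h_j$ when site $j$ is redrawn at time $u'$. Thus
$$\mathbb E[M_u^2\mid J]\le O(1)\int_0^u\sum_j\mathbb E[\dot h_j(\sigma(u'))^2\mid J]\,du'.$$
Write $\dot h_j(\sigma)=\langle\sigma,T_j\sigma^{\otimes(p-2)}\rangle$, with matrices $T_j$ whose squared Frobenius norms sum to $p$. Then $\dot h_j^2\le N^{p-2}|T_j^{\mathsf T}\sigma|^2$, so the integrand is at most
$$pN^{p-2}\,\big\|\mathbb E[\sigma(u')\sigma(u')^{\mathsf T}\mid J]\big\|.$$
For regular $J$ the law of $\sigma(u')$ is Poincaré, so this norm is at most $|m(u')|^2+O(1)$. For other $J$ it is at most $N$. Summing over $i$ and using $\gamma=O(N^{1-p})$ gives
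$$\mathbb E|m(u)|^2\le O(1)\int_0^u\big(\mathbb E|m(u')|^2+1\big)\,du',$$
and (17) follows from Gronwall's inequality. For type (B) with $p$ even and $A$ odd, $m=0$ by symmetry.

Now take $T$ from Theorem 1 with $\varepsilon=q/10$. If $s$ has a $(\delta,q,T)$-SSC, choose one, $C$, as a function of $(J,s)$. Otherwise put $C=\emptyset$. Let $y=s\mathbf 1_C$ and $X\sim P_t(s',\cdot)$.

Given $J$, the configuration $X$ is independent of $y$ and has a Poincaré law. Since $t(J)$ takes boundedly many values, (17) shows that its mean has length $o(\sqrt N)$ with high probability. Hence $\mathbb E\big[|\langle y,X\rangle|\bigm|J,s,s'\big]=o(N)$ with probability $1-o(1)$.

The strategy of Theorem 1 then gives $\mathbb E|\langle y,\sigma(T')\rangle|\le qN/5+o(N)$. By Markov's inequality, the overlap on $C$ is at least $qN$ at time $T'$ with probability less than $1/2$. So $C$ is not an SSC, and the event that one exists has probability $o(1)$. ∎

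## G. Equilibrium clusters: proof of Theorem 3

We use planting, as in [11], and one published result. Talagrand [18] proved that
$$N^{-1}\log Z(\beta)\to\log2+\beta^2/4\qquad\text{for }\beta\le\beta_1:=2\sqrt{\log2}\,(1-2^{-p}),\tag{18}$$
where $Z(\beta)=\sum_\sigma e^{\beta H(\sigma)}$. The limit holds in mean and, by Gaussian concentration, in probability.

Put
$$\beta_0=(2+\varepsilon/2)\sqrt{\log p/p},\qquad L=\beta_0^2p/2,\qquad r=p^{-1-\varepsilon/4}.$$
Then $(2+\varepsilon)\log p\le L\le4\log p$. Call $s$ *protected* if
$$\sum_i\min\{1,e^{-\beta_0s_ih_i(\sigma)}\}\le rN/4\qquad\text{whenever }d(\sigma,s)\le rN.\tag{19}$$

*Protected configurations are stable.* Let $\delta=r/4$ and $\beta\ge\beta_0$. An update sets spin $i$ to $-s_i$ with probability at most the $i$th term of (19). Let $D$ count the spins of $C$ that differ from $s$.

While $D\le3rN/4$ we have $d(\sigma,s)\le rN$, whatever the outside spins do. If also $D\ge rN/2$, let $u\le rN/4$ be the rate at which $D$ increases. By (19), the rate at which it decreases is at least $D-(rN/4-u)\ge2u$. So $2^D$ is a supermartingale in this range, and each attempt to cross the range succeeds with probability $O(2^{-rN/4})$. The expected number of updates by time $e^{cN}$ is at most $Ne^{cN}$. For small $c$, this proves the conclusion of Theorem 3 for protected $s$.

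*The planted estimate.* By gauge symmetry take $s=(1,\dots,1)$, and give every coupling the mean $\beta_0\gamma$. We show that, for large $p$, $s$ is unprotected with probability at most $e^{-N/p^4}$.

The variables $\beta_0h_i(s)$ have mean and variance $L+o(1)$. Their pairwise covariance is $L'=\beta_0^2\gamma\binom{N-2}{p-2}\le Lp/N$. Write them as $Y_i+Y_0$, with independent summands and $Y_0\sim N(0,L')$. Then $\mathbb P(Y_0<-1)\le e^{-N/(2Lp)}$ and $\mathbb Ee^{-Y_i}=e^{-L/2}+o(1)$. By Hoeffding's inequality, except with probability $e^{-N/p^3}$,
$$\sum_i\min\{1,e^{-Y_i}\}\le2p^{-1-\varepsilon/2}N\le e^{-2}rN/8.$$
It remains to show that, for every $\sigma$ in the ball, fewer than $rN/8$ sites have $\beta_0(h_i(\sigma)-h_i(s))<-1$.

Fix such a $\sigma$, with set $F$ of flipped spins, and a set $U$ of $\lceil rN/8\rceil$ sites. Let $n_I$ count the $i\in I\cap U$ for which $I\setminus\{i\}$ meets $F$. Then
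$$\sum_In_I\le|U||F|\binom{N-2}{p-2},\qquad\sum_In_I(n_I-1)\le|U|^2\binom{N-2}{p-2}.$$
In the Gaussian variable $\sum_{i\in U}\beta_0(h_i(\sigma)-h_i(s))$, the coefficient of $J_I$ is at most $2\beta_0n_I$ in absolute value. Its mean is therefore at least $-2Lpr|U|\ge-|U|/2$, and its variance is at most $8Lpr|U|$. It falls below $-|U|$ with probability at most $e^{-N/(512Lp)}$.

There are at most $e^{2rN\log(e/r)}$ pairs $(\sigma,U)$, and $Lp\,r\log(e/r)\to0$ as $p\to\infty$. This proves the planted estimate.

*Transfer to the Gibbs measure.* Write $J_I=J_I^\perp+H(s)/\binom Np$. The array $J^\perp$ is independent of $H(s)$, and has the same law in the planted and original models. For $\sigma$ in the ball and large $N$ we have $\sum_{I\ni i}\sigma^{I\setminus\{i\}}>0$. Raising $H(s)$ at fixed $J^\perp$ therefore preserves (19). In the planted model, $H(s)\le\beta_0N/2$ with probability at least $1/2$. Hence, in the original model,
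$$\mathbb P(s\text{ unprotected}\mid H(s))\le2e^{-N/p^4}\qquad\text{when }H(s)\ge\beta_0N/2.\tag{20}$$

Let $\beta'=\min(\beta,\beta_1)$, which exceeds $\beta_0$. For $0<u<\beta'$,
$$\mu_\beta(H\le EN)\le\mu_{\beta'}(H\le EN)\le e^{uEN}Z(\beta'-u)/Z(\beta').$$
By (18), a Gibbs sample thus has $H\ge(\beta'/2-o(1))N$ with high probability.

If $\beta\le\beta_1$, then by (20) the unprotected configurations in this range contribute at most $2e^{-N/p^4}\mathbb EZ$ to the mean of $Z$. By (18), $Z=e^{o(N)}\mathbb EZ$ with high probability, so their Gibbs weight vanishes.

If $\beta>\beta_1$, the expected number of unprotected configurations in this range is at most
$$\exp\big[N\big(\log2-\beta_1^2/4-p^{-4}+o(1)\big)\big].$$
This tends to zero for large $p$, because $\log2-\beta_1^2/4\le2^{1-p}$.

In both cases a Gibbs sample is protected with probability $1-o(1)$. ∎
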